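# The Exact Power of Non-Total Set-Driven Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain showed that every strong monotonically identifiable class of languages has a set-driven learner, and that this learner cannot always be total. We strengthen both statements. Non-total set-driven machines identify every conservatively identifiable class, and strictly more, and we characterize their power exactly. No ordinal bound on divergence suffices for all strong monotonic classes, and such bounds form a strict hierarchy through the recursive ordinals. We also find the exact cost of making a strong monotonic learner set-driven: an ordinal bound $\alpha$ on the number of conjectures becomes $\omega\cdot\alpha$, and $a$ errors in the final grammar become $2a$.

## 1 Introduction

In Gold's model of language learning [Gol67], a machine reads an arbitrary listing of a language and conjectures grammars as it goes. It succeeds if its conjectures settle on one grammar for that language. This is called **TxtEx**-identification.

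Positive data never contradict a conjecture that is too large, and several constraints have been designed to prevent such conjectures. A *strong monotonic* machine [Jan90] may only enlarge the language it conjectures. A *conservative* machine [Ang80] may give up a conjecture only when the data contradict it. The corresponding collections of identifiable classes satisfy $\mathbf{SMON}\subset\mathbf{CONV}$ (see [KS95, KP16]). A constraint of another kind is *set-drivenness* [WC80], under which the conjecture depends only on the set of data received.

Kinber and Stephan [KS95] showed that total set-driven machines can be simulated conservatively, and asked whether strong monotonic machines can be made set-driven. Write **SDT** and **SDNT** for identification by total and by possibly non-total set-driven machines. Jain [Jai97] proved that

$$\mathbf{SMON}\not\subseteq\mathbf{SDT}\qquad\text{and}\qquad\mathbf{SMON}\subseteq\mathbf{SDNT}.$$

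Lange and Zeugmann [LZ96] related set-driven and conservative learning of indexed families. Later work mapped set-drivenness against the usual constraints for arbitrary classes [KP16, KSc16, DK20a, DK20b]. In particular, Doskoč and Kötzing [DK20a] obtained the separation above with a strong monotonic machine that sees only the content and the length of its input. In these later papers a machine must be defined on all data from the languages it learns, so their results do not determine **SDNT**.

We prove the following.

1. **Divergence.** Every co-r.e. pattern of divergence is forced on set-driven machines by some strong monotonic class (Theorem 11). Hence bounds on divergence give a strict hierarchy inside **SMON**, with one level for each recursive ordinal, and **SMON** is contained in no level. The earlier separations concern level 0.

2. **Power.** We have
$$\mathbf{SMON}\subset\mathbf{CONV}\subset\mathbf{SDNT}=\mathbf{SDBC}\cap\mathbf{TIMED}$$
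(Theorems 16–18). Here **SDBC** is set-driven behaviorally correct identification, and **TIMED** is **TxtEx**-identification with a computable convergence time on the finite languages of the class. Thus the inclusion of Kinber and Stephan is strictly reversed once machines may diverge. Moreover, **CONV** is exactly the power of set-driven machines that never diverge between two equal conjectures.

3. **Cost.** Making a strong monotonic or conservative machine set-driven turns an ordinal bound $\alpha$ on its conjectures into $\omega\cdot\alpha$ (Theorem 20). For strong monotonic machines it turns $a$ anomalies into $2a$ (Theorem 23). Both bounds are optimal. Jain's inclusion is the case $a=0$.

Section 2 contains the definitions, and Section 3 the theorems and their proofs.

## 2 Preliminaries

For recursion theory we follow [Rog67]. $N$ is the set of natural numbers, $\subset$ is proper inclusion, and $\langle\cdot,\cdot\rangle$ is a computable pairing bijection. $W_e$ is the r.e. set with grammar $e$, and $W_e^t$ is the finite part of it enumerated in $t$ steps. Finite sets are given by canonical indices, and $\mathrm{ind}(S)$ is a grammar computed from the finite set $S$. The function $\mathrm{pad}$ is recursive and one-to-one, with $W_{\mathrm{pad}(e,\ldots)}=W_e$. If $a$ is an element of a well-ordering, $|a|$ is the order type of its predecessors.

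The letters $D,E,S$ denote finite sets. A statement holds *for all large* $S\subseteq L$ if there is a $D\subseteq L$ such that it holds whenever $D\subseteq S\subseteq L$.

SEQ is the set of finite sequences of elements of $N\cup\{\#\}$, and $\sigma_0,\sigma_1,\ldots$ lists it effectively without repetition. The *content* of a sequence is the set of numbers in it. We say that $\sigma$ is *over* $L$ if $\mathrm{content}(\sigma)\subseteq L$, and write $\sigma\subseteq\tau$ if $\tau$ extends $\sigma$. A *text* for $L$ is an infinite sequence $T$ with content $L$. Its initial segment of length $n$ is $T[n]$.

We use two kinds of machines.

- The letter $\mathbf M$ denotes a total recursive map from SEQ to $N\cup\{?\}$, which may output ? only before its first grammar. We put $W_?=\emptyset$. As usual, neither totality nor the symbol ? affects **TxtEx**, **SMON** or **CONV**.
- The letters $\mathbf G,\mathbf H$ denote *set-driven machines*, that is, partial recursive maps from finite sets to $N$. The output of $\mathbf H$ on $\sigma$ is $\mathbf H(\mathrm{content}(\sigma))$. We fix an effective list $\mathbf H_0,\mathbf H_1,\ldots$ of these machines. A set-driven machine told to copy an output ? outputs $\mathrm{ind}(\emptyset)$.

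We write $\downarrow$ for "defined" and $\uparrow$ for "diverges". A machine *converges* on $T$ to $e\in N$ if its output on $T[n]$ is defined and equal to $e$ for all but finitely many $n$.

**Definition 1** [Gol67, CL82]

1. A machine *identifies* $L$ if on every text for $L$ it converges to a grammar for $L$.
2. It identifies $L$ *with $a$ anomalies* if on every text for $L$ it converges to a grammar for a set that differs from $L$ in at most $a$ elements.
3. It **Bc**-*identifies* $L$ if, for every text $T$ for $L$ and all but finitely many $n$, its output on $T[n]$ is defined and is a grammar for $L$.

A machine identifies a class $\mathcal L$ in one of these senses if it so identifies every member. We call the members of $\mathcal L$ *targets*. **TxtEx** is the collection of classes identifiable in the first sense.

**Definition 2** [BB75, Ful90] A sequence $\sigma$ over $L$ is *stabilizing* for $\mathbf M$ on $L$ if $\mathbf M(\tau)=\mathbf M(\sigma)$ for every $\tau\supseteq\sigma$ over $L$.

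Given $\mathbf M$, let $\mathrm{cand}(S,t)$ be the first $\sigma_j$ over $S$, with $j\le t$, such that $\mathbf M(\sigma_k)=\mathbf M(\sigma_j)$ for every $\sigma_k\supseteq\sigma_j$ over $S$ with $k\le t$. If there is none, let it be the empty sequence.

**Lemma 3** [BB75, Ful90] *Suppose $\mathbf M$ converges on every text for $L$. Then it has a stabilizing sequence on $L$. If $\sigma$ is the first one, there are $D\subseteq L$ and $t_0$ such that $\mathrm{cand}(S,t)=\sigma$ whenever $D\subseteq S\subseteq L$ and $t\ge t_0$.*

For the last assertion, choose $D$ and $t_0$ to cover $\sigma$ and, for each earlier sequence over $L$, one extension over $L$ with a different output. Note also that the output on a stabilizing sequence is the limit of $\mathbf M$ on some text for $L$.

**Definition 4** [Jan90, Ang80]

1. $\mathbf M$ is *strong monotonic* if $\sigma\subseteq\tau$ implies $W_{\mathbf M(\sigma)}\subseteq W_{\mathbf M(\tau)}$.
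2. $\mathbf M$ is *conservative* on $\mathcal L$ if $\mathbf M(\tau)=\mathbf M(\sigma)$ whenever $\mathbf M(\sigma)\ne{?}$, $\sigma\subseteq\tau$, and $\tau$ is over $L\cap W_{\mathbf M(\sigma)}$ for some $L\in\mathcal L$.

**SMON** and **CONV** consist of the classes identified by such machines.

If a machine of either kind identifies $\mathcal L$, then it never overgeneralizes:

$$\text{if } L\in\mathcal L \text{ and } \mathrm{content}(\sigma)\subseteq L\subseteq W_{\mathbf M(\sigma)},\text{ then } W_{\mathbf M(\sigma)}=L. \tag{1}$$

Otherwise it would fail on the texts for $L$ that extend $\sigma$. It is known that **CONV** consists exactly of the classes identified by machines satisfying (1), and that it properly contains **SMON** [KP16].

**Definition 5** **SDNT** and **SDT** [Jai97] consist of the classes identified by set-driven machines and by total set-driven machines, respectively. **SDBC** consists of the classes **Bc**-identified by set-driven machines.

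**Lemma 6**

*(a) Suppose $\mathbf H$ converges on every text for $L$, and $S_0\subseteq S_1\subseteq\cdots$ has union $L$. Then $\mathbf H(S_k)$ is eventually defined and constant. If $L$ is finite, then $\mathbf H(L)$ is defined and is the limit of $\mathbf H$ on every text for $L$.*

*(b) If $\mathbf H$ **Bc**-identifies $L$, then $\mathbf H(S)$ is a grammar for $L$ for all large $S\subseteq L$.*

PROOF. The sets $S_k$ are the contents of longer and longer initial segments of one text for $L$. This gives (a). If (b) failed, we could choose such sets with $\mathbf H$ undefined or wrong on each of them. ∎

The next two definitions give our measure of divergence and the two notions used in our characterizations.

**Definition 7** The *height* of a family $\mathcal F$ of finite sets is the least ordinal $\alpha$ for which there is a map $\rho:\mathcal F\to\alpha$ with $\rho(S')<\rho(S)$ whenever $S\subset S'$. A class $\mathcal L$ is in $\mathbf{SD}[\alpha]$ if some $\mathbf H$ identifies it and, for every $L\in\mathcal L$, the family $\{S\subseteq L\mid\mathbf H(S)\uparrow\}$ has height at most $\alpha$.

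A family has a height exactly when it has no infinite ascending chain. For finite $k$, the condition for $\mathbf{SD}[k]$ says that $\mathbf H$ diverges on at most $k$ different contents along any text for a target. So $\mathbf{SDT}\subseteq\mathbf{SD}[0]$, and $\mathbf{SD}[0]$ is set-driven identification as defined in [KP16, KSc16, DK20a].

**Definition 8**

1. $\mathbf H$ is *gap-free* on $\mathcal L$ if $D\subseteq E\subseteq S\subseteq L\in\mathcal L$ and $\mathbf H(D){\downarrow}=\mathbf H(S){\downarrow}$ imply $\mathbf H(E){\downarrow}$.
2. $\mathcal L\in\mathbf{TIMED}$ if there are an $\mathbf M$ identifying $\mathcal L$ and a partial recursive $\eta$ with the following property. Whenever $\mathrm{content}(\sigma)\in\mathcal L$, the value $\eta(\sigma)$ is defined, and $\mathbf M(\sigma\#^k)$ is the same for all $k\ge\eta(\sigma)$.

Finally, we need the ordinal counters of Freivalds and Smith [FS93], in a form that also applies to non-total machines.

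**Definition 9** A *run* of a machine on $\mathcal L$ is a nonempty list $\tau_1\subset\cdots\subset\tau_r$ of sequences over one target, such that the machine outputs a grammar on each and consecutive grammars differ. An *$\alpha$-counter* is a partial recursive function that is defined on all runs, takes values in a recursive well-ordering of type at most $\alpha$, and strictly decreases whenever a run is extended.

A subscript $\alpha$ on **SMON**, **CONV** or **SDNT** requires the machine to have an $\alpha$-counter. A superscript $a$ allows $a$ anomalies.

The first conjecture is counted, so a bound of $n$ mind changes corresponds to $\alpha=n+1$.

## 3 Results

As in [Jai97], diagonalizations take place in the *columns* $C_i=\{\langle i,x\rangle\mid x\in N\}$. Let $I_i^n=\{\langle i,x\rangle\mid x<n\}$.

### 3.1 Set-driven identification with limited divergence

To separate levels of divergence, we must build set-driven machines that diverge only where we choose. The following device does this.

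A *holding procedure* runs, uniformly in $i$, in stages $s=0,1,\ldots$, each of finite duration. At stage $s$ a uniformly decidable family of nonempty finite subsets of $C_i$ is *held*. At stage $s$ the procedure may *reveal* one held subset of $I_i^s$. It then stops, and nothing is held at later stages. We require:

$$\text{a subset of } I_i^s \text{ that is not held at stage } s \text{ is not held at any later stage.} \tag{2}$$

**Lemma 10** *For every holding procedure and recursive function $u$ there is a set-driven machine $\mathbf G$ such that, for nonempty $S\subseteq C_i$,*

$$\mathbf G(S)=\begin{cases}\mathrm{ind}(S),&\text{if $S$ is revealed;}\\ \uparrow,&\text{if $S$ is held at all but finitely many stages;}\\ u(i),&\text{otherwise.}\end{cases}$$

*On all other finite sets $\mathbf G$ outputs a fixed grammar for $N$.*

PROOF. Search for the first stage $s$ such that $S\subseteq I_i^s$ and $S$ is not held at stage $s$. By (2), the search fails exactly in the second case. If it succeeds, $S$ cannot be revealed at stage $s$ or later. So output $\mathrm{ind}(S)$ if $S$ was revealed before stage $s$, and $u(i)$ otherwise. ∎

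For a family $\mathcal F$ of finite sets and $n\ge1$, let

$$\mathcal F_{i,n}=\bigl\{\,I_i^{n+1}\cup\{\langle i,n+1+x\rangle\mid x\in E\}\ \bigm|\ E\in\mathcal F\,\bigr\}.$$

We call this a *copy* of $\mathcal F$ in column $i$. It is isomorphic to $\mathcal F$ under inclusion, and its members properly contain $I_i^n$.

**Theorem 11** *Let $\mathcal F$ be a co-r.e. family of finite sets. There is a class $\mathcal L$ with $N\in\mathcal L$ such that:*

*(a) a strong monotonic machine identifies $\mathcal L$ with at most two mind changes;*

*(b) every set-driven machine that identifies $\mathcal L$ diverges on all members of some copy of $\mathcal F$;*

*(c) some set-driven machine identifies $\mathcal L$, and the sets on which it diverges form a union of copies of $\mathcal F$, at most one in each column.*

PROOF. We build on Jain's idea of making two sets targets when the opponent gives them the same grammar. Let $\mathcal F^0\supseteq\mathcal F^1\supseteq\cdots$ be uniformly decidable families with intersection $\mathcal F$. Procedure $i$ has a variable $n$, initially 1.

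Begin stage $s$

1. The sets held at this stage are the members of $(\mathcal F^s)_{i,n}$, for the present value of $n$.
2. Look for a held $S\subseteq I_i^s$ such that $\mathbf H_i(S)$ and $\mathbf H_i(I_i^n)$ both halt within $s$ steps. If there is none, end the stage. Otherwise take the first such $S$.
3. If $\mathbf H_i(S)\ne\mathbf H_i(I_i^n)$, set $n:=s$. Otherwise reveal $S$ and call it $R_i$.

End stage $s$

Each reset increases $n$, since $I_i^{n+1}\subseteq S\subseteq I_i^s$. While $n$ is unchanged the held family can only shrink. After a reset at stage $s$ or later, every held set contains $I_i^{s+1}$. Thus (2) holds.

Let $U_i$ be the union of the sets $I_i^n$ over all values taken by $n$, and let $u(i)$ be a grammar for $U_i$ computed from $i$. If $R_i$ exists, then $U_i\subset R_i$, and the finite set $U_i$ is known once $R_i$ is revealed. Let $\mathcal L$ consist of $N$, all $U_i$, and all $R_i$ that exist.

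**Claim 12** *Statement (a) holds.*

PROOF. Let $\mathbf M(\sigma)={?}$ if $\sigma$ has empty content. Let $\mathbf M(\sigma)$ be a fixed grammar for $N$ if the content meets two columns. Otherwise $\sigma$ is over a unique $C_i$. Then $\mathbf M$ outputs $\mathrm{ind}(R_i)$ if $R_i$ was revealed before stage $|\sigma|$ and $\sigma$ is not over $U_i$, and it outputs $u(i)$ in all other cases.

On any text the successive conjectured languages form a subsequence of $U_i,R_i,N$ for one $i$. On a text for a target the last of them is correct. □

**Claim 13** *Statement (b) holds.*

PROOF. Suppose $\mathbf H_i$ identifies $\mathcal L$, and consider procedure $i$.

*Case 1: $R_i$ is revealed.* Then $U_i$ and $R_i$ are distinct finite targets with $\mathbf H_i(U_i)=\mathbf H_i(R_i)$. This is impossible.

*Case 2: $n$ is reset infinitely often.* Then $U_i=C_i$. Each reset from $n$ to $n'$ supplies a set $S$ with $I_i^n\subset S\subseteq I_i^{n'}$ and $\mathbf H_i(S)\ne\mathbf H_i(I_i^n)$. This contradicts Lemma 6(a).

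*Case 3: the procedure never stops, and $n$ has a final value.* Then $U_i=I_i^n$ is a finite target, so $\mathbf H_i(I_i^n)$ is defined. Every member of $\mathcal F_{i,n}$ is held at all late stages. If $\mathbf H_i$ halted on one of them, step 3 would be reached again. So $\mathbf H_i$ diverges on all of $\mathcal F_{i,n}$. □

**Claim 14** *Statement (c) holds.*

PROOF. Take $\mathbf G$ from Lemma 10. In Cases 1 and 2 no subset of $C_i$ is held at all late stages. In Case 3 the sets so held are exactly the members of $\mathcal F_{i,n}$. Hence $\mathbf G$ diverges as described.

Neither these sets nor $R_i$ are subsets of $U_i$. So $\mathbf G$ outputs $u(i)$ on every nonempty finite subset of $U_i$, and identifies $U_i$. By its definition it also identifies $R_i$ and $N$. □

The three claims prove the theorem. ∎

**Corollary 15**

*(a) Some class in **SMON** belongs to $\mathbf{SD}[\alpha]$ for no ordinal $\alpha$.*

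*(b) For every recursive ordinal $\alpha$, some class in $\mathbf{SMON}\cap\mathbf{SD}[\alpha]$ belongs to $\mathbf{SD}[\beta]$ for no $\beta<\alpha$.*

PROOF. For (a), let $\mathcal F$ consist of all finite sets. Every copy of $\mathcal F$ contains an infinite ascending chain of subsets of the target $N$.

For (b), take a recursive well-ordering $(A,\prec)$ of type $\alpha$. Let $\mathcal F$ consist of the sets $\{\langle0,a_0\rangle,\ldots,\langle k,a_k\rangle\}$ with $k\ge0$ and $a_0\succ\cdots\succ a_k$ in $A$. Inclusion between these sets is extension of descending sequences. Assigning $|a_k|$ to such a set shows that the height is at most $\alpha$. By induction on $a_k$, every map $\rho$ as in Definition 7 assigns it at least $|a_k|$. So the height is exactly $\alpha$.

Members of copies in different columns are incomparable, so Theorem 11(c) puts the class in $\mathbf{SD}[\alpha]$. Since $N$ is a target, Theorem 11(b) excludes every $\beta<\alpha$. ∎

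### 3.2 Set-driven identification with unlimited divergence

We first extend Jain's inclusion from **SMON** to **CONV**, in a form that has a converse. The first half of the proof adapts his search for a stabilizing sequence whose conjecture covers the data. The second half uses truncated grammars, as in [KS95, KP16]. Total machines are gap-free, so the theorem also contains the inclusion of Kinber and Stephan.

**Theorem 16** *$\mathcal L\in\mathbf{CONV}$ if and only if some set-driven machine identifies $\mathcal L$ and is gap-free on $\mathcal L$. In particular, $\mathbf{CONV}\subseteq\mathbf{SDNT}$.*

PROOF. Suppose $\mathbf M$ identifies $\mathcal L$ conservatively. Define two r.e. relations.

- $S$ *accepts* $j$ if $\sigma_j$ is over $S$, $\mathbf M(\sigma_j)\ne{?}$, and $S\subseteq W_{\mathbf M(\sigma_j)}$.
- $S$ *excludes* $j$ if $\sigma_j$ is not over $S$, or $\mathbf M(\sigma_j)={?}$, or $\mathbf M(\tau)\ne\mathbf M(\sigma_j)$ for some $\tau\supseteq\sigma_j$ over $S$.

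By conservativeness, a subset of a target cannot both accept and exclude $j$.

Begin $\mathbf H(S)$

1. For $j=0,1,\ldots$ in turn, wait until $S$ is seen to accept or to exclude $j$. Stop at the first accepted $j$.
2. Let $K=\{k<j\mid\sigma_k\text{ is over }S\}$. Output $\mathrm{pad}(\mathbf M(\sigma_j),j,K)$.

End $\mathbf H(S)$

Let $\sigma_j$ be the first stabilizing sequence on a target $L$. All large $S\subseteq L$ accept $j$, exclude every $k<j$, and give the same $K$. So $\mathbf H$ identifies $L$.

Now let $D\subseteq E\subseteq S\subseteq L$ and $\mathbf H(D){\downarrow}=\mathbf H(S){\downarrow}$. Both computations give the same $j$ and $K$. The set $E$ accepts $j$, because $\sigma_j$ is over $D$ and $S\subseteq W_{\mathbf M(\sigma_j)}$. Let $k<j$. If $k\notin K$, then $\sigma_k$ is not over $S$, hence not over $E$. If $k\in K$, then $\sigma_k$ is over $D$, so $D$ excludes $k$ for one of the last two reasons, and that reason applies to $E$ as well. Thus $E$ excludes every $k<j$, and $\mathbf H(E)$ is defined.

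Conversely, suppose $\mathbf H$ identifies $\mathcal L$ and is gap-free on it. When $\mathbf H(D){\downarrow}=e$, let $v(D)$ be a grammar, obtained effectively, for the union of those sets $W_e^s$ that satisfy

$$D\subseteq W_e^s\quad\text{and}\quad\mathbf H(E){\downarrow}=e\text{ for all $E$ with } D\subseteq E\subseteq W_e^s.$$

These sets are nested. Therefore

$$D\subset E\subseteq W_{v(D)}\quad\text{implies}\quad\mathbf H(E){\downarrow}=\mathbf H(D). \tag{3}$$

On a text $T$, the machine $\mathbf M$ alternates between two modes, making at most one switch per input. It begins waiting at time 0.

- *Waiting since time $m$.* The output is $\mathrm{ind}(\emptyset)$. At time $n>m$, the machine looks for the first $k$ with $m\le k\le n$ such that $D=\mathrm{content}(T[k])$ is nonempty and $\mathbf H(D)$ halts within $n$ steps. If there is one, it adopts this $D$ as its base.
- *Using base $D$.* The output is $v(D)$. At time $n$, the machine looks for $E$ with $D\subset E\subseteq\mathrm{content}(T[n])$ such that $\mathbf H(E)$ halts within $n$ steps and differs from $\mathbf H(D)$. If there is one, it begins waiting at time $n$.

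The conjecture $\mathrm{ind}(\emptyset)$ is given up only on nonempty data. By (3), $v(D)$ is given up only when the data are not contained in $W_{v(D)}$. So $\mathbf M$ is conservative. It also identifies $\emptyset$.

Let $T$ be a text for a nonempty target $L$. Every wait ends, since $\mathbf H$ converges on $T$. Infinitely many bases would give a chain $D_1\subset E_1\subseteq D_2\subset E_2\subseteq\cdots$ with union $L$ and $\mathbf H(D_k)\ne\mathbf H(E_k)$ for all $k$, contrary to Lemma 6(a). So there is a last base $D$. Put $e=\mathbf H(D)$. Every defined value of $\mathbf H$ on a set between $D$ and $L$ equals $e$.

In particular, $\mathbf H(\mathrm{content}(T[n]))=e$ for all large $n$, and $W_e=L$. Every $E$ between $D$ and $L$ is contained in such a content. As $\mathbf H$ is gap-free, $\mathbf H(E)$ is defined, and so equals $e$. Hence $W_{v(D)}=L$. ∎

A single gap already takes set-driven machines beyond conservative ones. The proof refines Angluin's diagonalization against conservative machines [Ang80].

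**Theorem 17** *Some uniformly recursive family of languages belongs to $\mathbf{SD}[1]-\mathbf{CONV}$. Hence $\mathbf{CONV}\subset\mathbf{SDNT}$.*

PROOF. Let $\psi_0,\psi_1,\ldots$ list the partial recursive maps from SEQ to $N\cup\{?\}$. Let $T_i$ be the text $\langle i,0\rangle,\langle i,1\rangle,\ldots$. Procedure $i$ has a variable $n$, initially 1.

Begin stage $s$

1. The only set held at this stage is $I_i^n$. End the stage unless $n<s$ and $\psi_i(T_i[n])$ halts within $s$ steps, say with output $e$.
2. If some $\psi_i(T_i[m])$ with $n<m\le s$ halts within $s$ steps with an output other than $e$, set $n:=s+1$.
3. Otherwise, if $I_i^{n+1}\subseteq W_e^s$, reveal $I_i^n$.

End stage $s$

A set that first becomes held after stage $s$ is not contained in $I_i^s$, so (2) holds. Let $\mathcal L$ consist of all $C_i$ and all revealed sets. To index $\mathcal L$ uniformly recursively, let the pair $(i,s)$ name the set revealed by procedure $i$ before stage $s$ if there is one, and $C_i$ otherwise.

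Apply Lemma 10 with $u(i)$ a grammar for $C_i$. The machine $\mathbf G$ outputs $u(i)$ on all nonempty finite subsets of $C_i$ with at most one exception, and it is correct on revealed sets. Thus $\mathcal L\in\mathbf{SD}[1]$.

Suppose a conservative machine $\mathbf M=\psi_i$ identifies $\mathcal L$. It converges on $T_i$, so $n$ has a final value. If the procedure never stopped, $\mathbf M$ would converge on $T_i$ to $e=\mathbf M(T_i[n])$. Then $W_e=C_i$, and step 3 would eventually reveal $I_i^n$. So the procedure does stop. But then $I_i^n$ is a target and $I_i^n\subset W_{\mathbf M(T_i[n])}$, contradicting (1). ∎

We now characterize **SDNT**. The two conditions in (b) may be witnessed by unrelated machines.

**Theorem 18** *The following are equivalent.*

*(a) $\mathcal L\in\mathbf{SDNT}$.*

*(b) $\mathcal L\in\mathbf{SDBC}\cap\mathbf{TIMED}$.*

*(c) $\mathcal L\in\mathbf{TIMED}$, and there is an r.e. family $\mathcal Q$ of finite sets that contains no target, but contains all large $S\subseteq L$ for every infinite target $L$.*

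PROOF. (a) ⇒ (b). Let $\mathbf H$ identify $\mathcal L$. It also **Bc**-identifies $\mathcal L$. Let $\mathbf M(\sigma)$ be the output of $\mathbf H$ on the longest initial segment of $\sigma$ on whose content $\mathbf H$ halts within $|\sigma|$ steps, and ? if there is none.

Suppose $\mathbf H$ outputs $e$ on $T[n]$ for all $n\ge n_0$. Then $\mathbf M(T[n])=e$ once $n$ exceeds both $n_0$ and the running time of $\mathbf H$ on $\mathrm{content}(T[n_0])$. So $\mathbf M$ identifies $\mathcal L$. Take $\eta(\sigma)$ to be the running time of $\mathbf H$ on $\mathrm{content}(\sigma)$. If this content is a target, then $\eta(\sigma)$ is defined, and $\mathbf M(\sigma\#^k)=\mathbf H(\mathrm{content}(\sigma))$ for all $k\ge\eta(\sigma)$.

(b) ⇒ (c). Let $\mathbf G$ **Bc**-identify $\mathcal L$, and put $\mathcal Q=\{S\mid\mathbf G(S){\downarrow}\text{ and }W_{\mathbf G(S)}\not\subseteq S\}$. This family is r.e., and Lemma 6(b) gives both of the required properties.

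(c) ⇒ (a). Let $\mathbf M$ and $\eta$ witness $\mathcal L\in\mathbf{TIMED}$.

Begin $\mathbf H(S)$

1. Let $\sigma=\mathrm{cand}(S,\mathrm{card}(S))$. Let $\tau$ be $\sigma$ followed by the elements of $S$ in increasing order.
2. Dovetail the following searches, and act on the first that succeeds.

   2.1. If some $\gamma\supseteq\sigma$ over $S$ has $\mathbf M(\gamma)\ne\mathbf M(\sigma)$, output $\mathrm{ind}(S)$.

   2.2. If $S\in\mathcal Q$, output $\mathbf M(\sigma)$.

   2.3. If $\eta(\tau){\downarrow}$ and $\mathbf M(\tau\#^{\eta(\tau)})=\mathbf M(\sigma)$, output $\mathbf M(\sigma)$.

End $\mathbf H(S)$

Let $L\in\mathcal L$.

*Case 1: $L$ is finite.* Consider $S=L$. Search 2.2 never succeeds. Since $\mathrm{content}(\tau)=L$, the value $e=\mathbf M(\tau\#^{\eta(\tau)})$ is defined and is a grammar for $L$. If $e=\mathbf M(\sigma)$ then search 2.3 succeeds, and otherwise search 2.1 does. So $\mathbf H(L)$ is defined. It is either $\mathrm{ind}(L)$ or $e$, and both are correct.

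*Case 2: $L$ is infinite.* By Lemma 3, for all large $S\subseteq L$ the sequence $\sigma$ is the first stabilizing sequence on $L$. For all large $S\subseteq L$ we also have $S\in\mathcal Q$. On such sets search 2.1 fails and search 2.2 succeeds. Hence $\mathbf H(S)$ is the fixed grammar $\mathbf M(\sigma)$ for $L$. ∎

The next theorem shows that **TIMED** cannot be weakened to **TxtEx** in this characterization, and that **SDBC** cannot be omitted. Its second part uses the classical example against set-driven machines [SR84, Ful90].

**Theorem 19** *Neither $\mathbf{TxtEx}\cap\mathbf{SDBC}$ nor $\mathbf{TIMED}$ is contained in $\mathbf{SDNT}$.*

PROOF. For each $i$, do the following for $n=1,2,\ldots$. Enumerate $I_i^n$ into a set $U_i$, and wait for $\mathbf H_i(I_i^n)$ to halt. If $n>1$ and $\mathbf H_i(I_i^n)=\mathbf H_i(I_i^{n-1})$, define $R_i=I_i^{n-1}$ and stop.

Let $\mathcal L$ consist of all $U_i$ and all defined $R_i$. Then $\mathbf H_i$ diverges on a finite target, or gives two distinct finite targets the same grammar, or changes its mind infinitely often on a text for $U_i=C_i$. So $\mathcal L\notin\mathbf{SDNT}$.

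For $\sigma$ with nonempty content in $C_i$, let $\mathbf M$ output $\mathrm{ind}(R_i)$ if $R_i$ is defined within $|\sigma|$ steps and equals $\mathrm{content}(\sigma)$. Otherwise let it output a fixed grammar for $U_i$. This shows $\mathcal L\in\mathbf{TxtEx}$.

For nonempty $S\subseteq C_i$, let $\mathbf G(S)$ be a grammar that enumerates $S$, and also enumerates $U_i$ if $\mathrm{card}(U_i)\ge\mathrm{card}(S)+2$. It is correct when $S$ is a finite target. When $U_i$ is infinite, it is always a grammar for $U_i$. So $\mathcal L\in\mathbf{SDBC}$.

For the second statement, let $R_i$ be the first set $I_i^n$ with $n\ge1$, found by dovetailing, such that $\mathbf H_i(I_i^n){\downarrow}$ and $W_{\mathbf H_i(I_i^n)}\not\subseteq I_i^n$. Take the class of all $C_i$ and all defined $R_i$. If $\mathbf H_i$ identifies $C_i$, then $R_i$ exists and $\mathbf H_i$ fails on it. The machine $\mathbf M$ above, with $C_i$ in place of $U_i$, identifies this class. The number of steps needed to find $R_i$ serves as $\eta$ on column $i$. ∎

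### 3.3 Set-driven identification with bounded mind changes or anomalies

Kinber and Stephan [KS95] gave several separations involving constant bounds on mind changes. With ordinal bounds, the cost of set-drivenness can be given exactly.

**Theorem 20** *For recursive ordinals $\alpha\ge1$ and $\beta$,*

$$\mathbf{SMON}_\alpha\subseteq\mathbf{SDNT}_\beta\iff\mathbf{CONV}_\alpha\subseteq\mathbf{SDNT}_\beta\iff\beta\ge\omega\cdot\alpha.$$

PROOF. We prove an upper and a lower bound that apply to both kinds of machine.

**Claim 21** *If $\mathbf M$ identifies $\mathcal L$, satisfies (1), and has an $\alpha$-counter, then $\mathcal L\in\mathbf{SDNT}_{\omega\cdot\alpha}$.*

PROOF. Let the counter take values in $(A,\prec)$. Order $A\times N$ lexicographically. This ordering has type at most $\omega\cdot\alpha$.

Suppose $\sigma$ is over a target and $\mathbf M(\sigma)\ne{?}$. The initial segments of $\sigma$ at which $\mathbf M$ issues its first grammar or changes its grammar form a run. Let $c(\sigma)$ be the counter value of this run. If $\tau\supseteq\sigma$ is over a target and $\mathbf M(\tau)\ne\mathbf M(\sigma)$, then $c(\tau)\prec c(\sigma)$.

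Call $(c(\sigma_j),j)$ the *key* of $j$. Let $\mathrm{best}(S,t)$ be the index of least key among those $j\le t$ for which $\sigma_j$ is over $S$ and $\mathbf M(\sigma_j)\ne{?}$. When $S$ is contained in a target, all these keys can be computed.

On input $S$, the machine $\mathbf H$ searches for the least $t\ge\mathrm{card}(S)$ such that $j=\mathrm{best}(S,t)$ exists and $S\subseteq W^t_{\mathbf M(\sigma_j)}$. It then outputs $\mathbf M(\sigma_j)$. Write $j(S)$ for this $j$.

Let $L$ be a target. Let $j^*$ have least key among all $j$ with $\sigma_j$ over $L$ and $\mathbf M(\sigma_j)\ne{?}$. Then $\sigma_{j^*}$ is stabilizing on $L$, since a mind change would give a smaller key. So $W_{\mathbf M(\sigma_{j^*})}=L$. If $\mathrm{content}(\sigma_{j^*})\subseteq S\subseteq L$, then $\mathrm{best}(S,t)=j^*$ for all $t\ge j^*$, and therefore $\mathbf H(S)$ is defined. If $L$ is infinite, then $j(S)=j^*$ for all large $S\subseteq L$. If $L$ is finite, then $\mathbf H(L)$ is correct by (1). Thus $\mathbf H$ identifies $\mathcal L$.

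A run of $\mathbf H$ has contents $S_1\subset\cdots\subset S_r$. Let $j$ have least key among $j(S_1),\ldots,j(S_r)$, and give the run the value

$$\bigl(c(\sigma_j),\ j+\max(0,\,j-\mathrm{card}(S_r))\bigr).$$

Extend the run by a sequence with content $S_{r+1}$, and let $j'$ be the new index of least key. If $j'\ne j$, then either $c(\sigma_{j'})\prec c(\sigma_j)$, or these are equal and $j'<j$. In both cases the value decreases.

Suppose $j'=j$. If $\mathrm{card}(S_r)\ge j$, then $j$ takes part in every comparison of keys made on input $S_r$ or $S_{r+1}$. Minimality of its key gives $j(S_r)=j=j(S_{r+1})$, although $\mathbf H(S_r)\ne\mathbf H(S_{r+1})$. So $\mathrm{card}(S_r)<j$, and the second component decreases. □

**Claim 22** *Some $\mathcal L\in\mathbf{SMON}_\alpha\cap\mathbf{CONV}_\alpha$ belongs to $\mathbf{SDNT}_\beta$ for no $\beta<\omega\cdot\alpha$.*

PROOF. Fix a recursive well-ordering $(A,\prec)$ of type $\alpha$. A *node* is a tuple $\nu=(i,(a_1,k_1),\ldots,(a_r,k_r))$, where $r\ge1$, $a_1\succ\cdots\succ a_r$ lie in $A$, and $i,k_1,\ldots,k_r\in N$. Let $P_\nu$ consist of the first $2^{k_r}$ elements of the column numbered by the code of $\nu$. Let $B_\nu$ be the union of the sets $P_\mu$ over all nodes $\mu$ that $\nu$ properly extends.

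Partition $P_\nu$ into *blocks*, initially singletons. Repeatedly search for two current blocks $X,Y$ of equal size with

$$\mathbf H_i(B_\nu\cup X){\downarrow}\ne\mathbf H_i(B_\nu\cup Y){\downarrow},$$

and merge them when found. Only finitely many merges occur. For $x\in P_\nu$, the final block $[x]$ containing $x$ is r.e. uniformly in $x$. Let $\mathcal L$ consist of all sets $B_\nu\cup[x]$ with $\nu$ a node and $x\in P_\nu$.

The machine $\mathbf M$ outputs ? until it reads an element $x$ of some $P_\nu$. It then adopts $\nu$ and conjectures $B_\nu\cup[x]$. Whenever it later reads an element $y\in P_\mu$ for a proper extension $\mu$ of its adopted node, it adopts $\mu$ and conjectures $B_\mu\cup[y]$.

The old conjecture is contained in $B_\mu$ and omits $y$. So $\mathbf M$ is strong monotonic and conservative. The last entry $a_r$ of the adopted node gives an $\alpha$-counter. On a text for $B_\nu\cup[x]$, the machine adopts $\nu$ when an element of $[x]$ first appears, and it never changes again. So it identifies $\mathcal L$.

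Suppose $\mathbf H_i$ identifies $\mathcal L$ and has a $\beta$-counter, whose values we regard as ordinals. From now on consider only nodes beginning with $i$. Let $\nu$ end in $(a,k)$. No two final blocks of $P_\nu$ have equal size: they would give distinct finite targets, receive distinct grammars, and be merged. The sizes are thus distinct powers of 2 with sum $2^k$. Hence $P_\nu$ is a single final block, and $B_\nu\cup P_\nu$ is a target.

If a block $X\cup Y$ arose by merging $X$ and $Y$, then $\mathbf H_i(B_\nu\cup X\cup Y)$ is defined, because this block is final or was itself merged. It differs from at least one of $\mathbf H_i(B_\nu\cup X)$ and $\mathbf H_i(B_\nu\cup Y)$. Descending from $P_\nu$, we obtain a chain

$$B_\nu\subset Z_0\subset\cdots\subset Z_k=B_\nu\cup P_\nu \tag{4}$$

on which $\mathbf H_i$ is defined and consecutive values differ.

We show by induction on $a$ that, for every $\nu$ ending in a pair $(a,k)$, every run with last content $B_\nu\cup P_\nu$ has counter value at least $\omega\cdot|a|$. Let $b\prec a$ and $m\ge1$, and let $\mu$ be $\nu$ followed by $(b,m)$. Then $B_\mu=B_\nu\cup P_\nu$. Extend the run through the chain (4) for $\mu$, omitting $Z_0$ if it repeats the last grammar. This adds at least $m$ entries. By induction, the original run has value at least $\omega\cdot|b|+m$. The supremum of these ordinals is $\omega\cdot|a|$, as required.

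Finally, consider a run through the chain (4) for the node $(i,(a,m))$. Its first entry alone is a run with value at least $\omega\cdot|a|+m$. Since $a$ and $m$ are arbitrary, $\beta\ge\omega\cdot\alpha$. □

The two claims prove the theorem. ∎

**Theorem 23** *For $a,b\in N$, $\mathbf{SMON}^a\subseteq\mathbf{SDNT}^b$ if and only if $b\ge2a$.*

PROOF. Let a strong monotonic $\mathbf M$ identify $\mathcal L$ with $a$ anomalies. On input $S$, let $\mathbf H$ output $e=\mathbf M(\mathrm{cand}(S,t))$ for the least $t\ge\mathrm{card}(S)$ for which $\mathrm{card}(S-W_e^t)\le a$.

For a target $L$, take $\sigma$, $D$ and $t_0$ from Lemma 3. If $D\subseteq S\subseteq L$, the test succeeds for all large $t$, so $\mathbf H(S)$ is defined. If also $\mathrm{card}(S)\ge t_0$, then $\mathbf H(S)=\mathbf M(\sigma)$. So infinite targets are identified with $a$ anomalies.

If $L$ is finite, then $\mathbf H(L)$ copies $\mathbf M(\tau)$ for some $\tau$ over $L$, and $W_{\mathbf M(\tau)}$ misses at most $a$ elements of $L$. By strong monotonicity, this set is contained in the final conjecture of $\mathbf M$ on a text for $L$ extending $\tau$. So it has at most $a$ elements outside $L$. Thus $\mathcal L\in\mathbf{SDNT}^{2a}$.

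For the converse let $b<2a$, so that $a\ge1$. Procedure $i$ works in rounds, starting with $n=1$.

Begin round

1. Let $J=I_i^{n+5a}$.
2. For $r=0,\ldots,2a$ in turn, enumerate $I_i^{n+r}$ into $U_i$, and wait until $\mathbf H_i$ halts on every set $I_i^{n+r}\cup X$ with $X\subseteq J$ and $\mathrm{card}(X)\le a$. Call these sets *tested*.
3. If $\mathbf H_i$ has the same value on all sets tested in this round, stop. Otherwise set $n:=n+5a$ and start a new round.

End round

If procedure $i$ never stops, put into $\mathcal L$ every set $U_i\cup X$ with $X\subseteq C_i$ and $\mathrm{card}(X)\le a$. If it stops, put in every $S$ with $I_i^n\subseteq S\subseteq J$ and $\mathrm{card}(U_i-S)\le a$, for the final $n$ and $J$.

Let $\mathbf M$ output ? until the first datum determines a column $i$. It then conjectures $U_i$ until it sees procedure $i$ stop, and $U_i\cup\mathrm{content}(\sigma)$ from then on. This shows $\mathcal L\in\mathbf{SMON}^a$.

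Suppose $\mathbf H_i$ identifies $\mathcal L$ with $b$ anomalies. Procedure $i$ cannot wait forever, since $\mathbf H_i$ would then diverge on a finite target. Nor can it have infinitely many rounds. In that case $U_i=C_i$, and each round would supply a set between $I_i^n$ and $I_i^{n+5a}$ with a value other than $\mathbf H_i(I_i^n)$, contrary to Lemma 6(a).

So the procedure stops, with $U_i=I_i^{n+2a}$. Let $V$ be the language of the common value in the last round. Every target tested in that round differs from $V$ in fewer than $2a$ elements.

One such target is $U_i$. Since $J-U_i$ has $3a$ elements, it contains a set $Z$ of $a$ elements outside $V$. Another such target is $U_i\cup Z$, and so $\mathrm{card}(U_i-V)<a$. Hence more than $a$ of the $2a$ elements of $U_i-I_i^n$ lie in $V$. Choose $r\le2a$ such that

$$Y=(U_i-I_i^{n+r})\cap V$$

has exactly $a$ elements. Add elements of $Z$ to $(U_i-I_i^{n+r})-V$ to obtain a set $X$ of exactly $a$ elements.

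The set $S=I_i^{n+r}\cup X$ was tested in the last round, and it is a target because $U_i-S=Y$. But $X\subseteq S-V$ and $Y\subseteq V-S$. So $S$ and $V$ differ in at least $2a$ elements, a contradiction. ∎

## 4 Conclusion

We determined which classes non-total set-driven machines identify. They are the classes that have a set-driven behaviorally correct learner and also a **TxtEx**-learner whose convergence time on finite targets is computable. They properly include the conservative classes, which correspond exactly to gap-free machines.

Between total and non-total set-driven identification lies a strict hierarchy indexed by the recursive ordinals, and strong monotonic classes separate all of its levels. Even when divergence is unrestricted, making a strong monotonic machine set-driven has a cost. In the worst case it multiplies the ordinal bound on conjectures by $\omega$ on the left, and it doubles the number of anomalies.
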